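# Normalized and standard Dantzig estimators: Oracle inequalities with exact leading constants

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove sparsity oracle inequalities for the normalized and the standard Dantzig estimator which hold for every regression function. They need no weak sparsity assumption, do not involve the largest eigenvalue of the Gram matrix, and do not require the oracle to satisfy the Dantzig constraint. For Gaussian errors we then find the best constant in front of the approximation error, for every tuning constant above the universal threshold. In contrast to the LASSO, it always exceeds $9/8$. For the standard estimator it grows at least linearly with the imbalance of the column norms, so normalization is provably beneficial in the worst case. We also show that the restricted eigenvalue condition used for the normalized estimator in a correctly specified model suffices under misspecification, and we find the order of the best constant in that case.

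**MSC subject classifications:** Primary 62J05, 62J07; secondary 90C05.

**Keywords and phrases:** Dantzig selector, misspecification, oracle inequality, restricted eigenvalue, duality, lower bounds.

**Contents.** 1 Introduction. 2 Preliminaries and auxiliary results. 3 Main results: 3.1 The normalized Dantzig estimator; 3.2 The standard Dantzig estimator; 3.3 Unfavourable designs; 3.4 Exact leading constants. References.

## 1. Introduction

### 1.1. Regression model

Suppose that we observe
$$Y=\mu+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),$$
where $\mu\in\mathbb R^n$ is arbitrary. It is to be approximated by $\mu_\beta=X\beta$, where $X$ is a fixed matrix with nonzero columns $x_1,\dots,x_p$, $p\ge2$. We use the notation of Mielniczuk and Szymanowski [10]. Thus $\|\cdot\|$ and $|\cdot|$ are the $\ell^2$ and $\ell^1$ norms, $D=\operatorname{diag}(\|x_j\|)$, $X_0=XD^{-1}$, and $x_{max},x_{min}$ are the extreme column norms. The support of $\beta$ is $J(\beta)$, its size is $\mathcal M(\beta)$, and $\bar J$ is the complement of $J$. Put
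$$b(\beta)=\|\mu_\beta-\mu\|,\qquad b_s=\min_{\mathcal M(\beta)\le s}b(\beta),\qquad \kappa(s,c)=\min_{|J|\le s}\ \min_{\delta\ne0,\ |\delta_{\bar J}|\le c|\delta_J|}\frac{\|X_0\delta\|}{\|\delta_J\|}.$$
The coefficient $\kappa$ is at most 1 and is nonincreasing in both arguments.

Let $r=A\sigma\sqrt{\log p}$. The standard Dantzig estimator $\hat\beta_D$ [4, 5] minimizes $|\beta|$, and the normalized estimator $\hat\beta_N$ [10] minimizes $|D\beta|$, subject to
$$|X_0^T(Y-X\beta)|_\infty\le r .$$
The LASSO $\hat\beta_L$ minimizes $\|Y-X\beta\|^2+2r|D\beta|$. The fitted vectors are denoted by $\hat\mu_D,\hat\mu_N,\hat\mu_L$. Our statements apply to every choice of minimizer.

The LASSO satisfies an oracle inequality of the form $\|\hat\mu_L-\mu\|^2\le b_s^2+Cr^2s/\kappa^2(s,c)$ for every $\mu$; see Koltchinskii, Lounici and Tsybakov [8]. The results known to us for the Dantzig estimator are more restricted. In [7] and in Theorem 3 of [10] the oracle must satisfy a feasibility or cone condition. The bound of [3], given for density estimation, has an extra term depending on the $\ell^1$ norm of the estimator. The bounds of [6] concern the linear model and involve the $\ell^1$ tail of the true coefficients.

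The closest result is Theorem 5 of [10], which refines Proposition 6.3 of Bickel, Ritov and Tsybakov [4]. Write $\kappa_\eta=\kappa(s,3+4/\eta)$. The theorem assumes *weak sparsity*: $b(\beta)\le B_0r\sqrt{\mathcal M(\beta)}/\kappa_\eta$ for some $\beta$ with $\mathcal M(\beta)\le s$. For $A>2\sqrt2$ it gives, with probability at least $1-p^{1-A^2/8}$,
$$\|\hat\mu_N-\mu\|^2\le(1+\eta)b_s^2+\frac{C(\eta)r^2s}{\kappa_\eta^2}+\frac{36\lambda_{max}(B_0+3)^2r^2s}{\kappa_\eta^2\,\kappa^2(s_0,1)}.\tag{1}$$
Here $\lambda_{max}\ge\max(1,p/n)$ is the largest eigenvalue of $X_0^TX_0$ and $s_0=4s\lambda_{max}(B_0+3)^2/\kappa_\eta^2$.

One might expect a better proof to give the same inequality as for the LASSO. The following noiseless example shows an obstacle.

**Motivating example.** Let $n=p=3$, $r=1$, $Y=\mu$, $h\in(1/3,1/\sqrt3)$ and
$$X^TX=\begin{bmatrix}1&h&h\\h&1&-1/3\\h&-1/3&1\end{bmatrix},\qquad X^T\mu=\begin{bmatrix}0\\1+h\\1+h\end{bmatrix}.$$
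The last two constraints imply $h\beta_1+(\beta_2+\beta_3)/3\ge h$. Hence the feasible vector $(1,0,0)^T$ is the unique Dantzig estimator. We have $\|\mu\|^2=(1+h)^2/(1/3-h^2)$ and $\|\hat\mu_N-\mu\|^2=\|\mu\|^2+1$. As $h\downarrow1/3$ these tend to 8 and 9. Taking $k$ orthogonal copies gives a well conditioned design on which the Dantzig estimator has squared error close to $9k$, whereas $\beta=0$ has squared error close to $8k$.

Our aim is to find the inequality which the Dantzig estimators do satisfy. It is governed by the increasing function
$$L(t)=\frac{(t+2)^2}{4(t+1)},\qquad t\ge0,\qquad\text{for which}\quad \frac t4<L(t)\le1+\frac t4,\quad L(1)=\frac98 .$$
A special case of Theorem 1 states that, for every $\mu$ and with the same probability as in (1),
$$\|\hat\mu_N-\mu\|^2\le b_s^2+\max\Big\{\frac97b_s^2,\ \frac{36r^2s}{\kappa^2(s,3)}\Big\}.\tag{2}$$
This implies (1) and removes $\lambda_{max}$ and $\kappa(s_0,1)$ from it (Corollary 1). Theorem 4 shows that, for fixed $s\ge2$ and $p\to\infty$, the best constant in front of $b_s^2$ under a lower bound on $\kappa(s,c)$ is exactly
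$$L\Big(\frac{\varrho\,(1+(1+a)c)}{(1-a)(c-\varrho)}\Big),\qquad a=\frac{\sqrt2}{A}<1,\quad c>\varrho.\tag{3}$$
Here $\varrho=1$ for $\hat\beta_N$, and $\varrho$ is the bound on $x_{max}/x_{min}$ for $\hat\beta_D$. The comparison of the two estimators in [10] rests on upper bounds and simulations. Formula (3) and Corollary 2 supply the missing lower bounds.

Section 2 collects the lemmas. The upper bounds are proved in Sections 3.1 and 3.2, and their optimality in Sections 3.3 and 3.4.

## 2. Preliminaries and auxiliary results

In the coordinates $\theta=D\beta$ both estimators have the form
$$\hat\theta\in\arg\min\Big\{F(\theta)=\sum_j\omega_j|\theta_j|:\ |X_0^T(Y-X_0\theta)|_\infty\le r\Big\},\qquad1\le\omega_j\le\varrho.\tag{4}$$
For $\hat\beta_N$ we take $\omega_j=1$, and for $\hat\beta_D$ we take $\omega_j=x_{max}/\|x_j\|$. Any least squares solution is feasible, so $\hat\theta$ exists.

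Let $\mathcal A_a=\{|X_0^T\varepsilon|_\infty\le ar\}$, where always $0\le a<1$. For $a\ge\sqrt2/A$ the Gaussian tail bound gives
$$P(\mathcal A_a^c)\le p^{1-a^2A^2/2}\big/\sqrt{\pi\log p}.\tag{5}$$
Given $\beta$, write
$$J=J(\beta),\quad b=b(\beta),\quad\delta=\hat\theta-D\beta,\quad v=X_0\delta,\quad E=\mu-X_0\hat\theta .$$
Then
$$b^2=\|E\|^2+2E^Tv+\|v\|^2.\tag{6}$$

The dual of the Dantzig program is a familiar computational tool [1, 9]. The first lemma uses it in place of feasibility of the oracle.

**Lemma 1.** *On $\mathcal A_a$, for every $\beta$,*
$$r\big(|\delta_{\bar J}|-\varrho|\delta_J|\big)\le\frac{\varrho}{2(1-a)}\big(E^Tv+\|E\|\|v\|\big)\le\frac{\varrho\,b^2}{4(1-a)}.$$

*Proof.* The constraints in (4) are affine, so the Karush-Kuhn-Tucker conditions hold. They provide $\psi\in\mathbb R^p$ such that, with $w=X_0\psi$,
$$X_0^Tw\in r\,\partial F(\hat\theta),\qquad \psi^TX_0^T(Y-X_0\hat\theta)=r|\psi| .$$
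The first relation gives $\|w\|^2=\psi^TX_0^Tw\le\varrho r|\psi|$. The second gives $w^TE=r|\psi|-\psi^TX_0^T\varepsilon\ge(1-a)r|\psi|$. With $k=\varrho/(1-a)$ we obtain $\|w\|^2\le k\,w^TE$, that is,
$$\|w-kE/2\|\le k\|E\|/2 .$$
Consequently $w^Tv\le(k/2)(E^Tv+\|E\|\|v\|)$. On the other hand, the subgradient inequality yields
$$w^Tv\ge r\big(F(\hat\theta)-F(D\beta)\big)\ge r\big(|\delta_{\bar J}|-\varrho|\delta_J|\big).$$
This proves the first inequality. The second follows from (6) and $2\|E\|\|v\|\le\|E\|^2+\|v\|^2$. ∎

**Lemma 2.** *Suppose that $\mathcal A_a$ occurs.*

*(i) Let $c>\varrho$ and $|(X_0^T\varepsilon)_J|_\infty\le a_0r$. If $|\delta_{\bar J}|>c|\delta_J|$, then*
$$\|E\|^2\le L(t)b^2\quad\text{with}\quad t=\frac{\varrho\,(1+a_0+(1+a)c)}{(1-a)(c-\varrho)},\qquad\text{and}\qquad r|\delta|\le\frac{\varrho(c+1)b^2}{4(1-a)(c-\varrho)}.$$

*(ii) If $(1+a)r|\delta|\le R\|v\|$ for some $R\ge0$, then $\|E\|^2\le b^2+R^2$ and $(1+a)r|\delta|\le R(R+b)$.*

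*Proof.* (i) Feasibility of $\hat\theta$ gives
$$-E^Tv\le r\big((1+a_0)|\delta_J|+(1+a)|\delta_{\bar J}|\big)\le\frac{1+a_0+(1+a)c}{c-\varrho}\;r\big(|\delta_{\bar J}|-\varrho|\delta_J|\big).$$
The last inequality is an equality when $|\delta_{\bar J}|=c|\delta_J|$, and its right side grows faster in $|\delta_{\bar J}|$. By Lemma 1, $-E^Tv\le(t/2)(E^Tv+\|E\|\|v\|)$. Thus $-E^Tv\le q\|E\|\|v\|$ with $q=t/(t+2)$, and (6) gives
$$b^2\ge(1-q^2)\|E\|^2=\|E\|^2/L(t).$$
The bound on $|\delta|$ follows from Lemma 1 and $|\delta_{\bar J}|-\varrho|\delta_J|\ge(c-\varrho)|\delta|/(c+1)$.

(ii) We argue as in Theorem 3 of [10]. Since $-E^Tv\le(1+a)r|\delta|\le R\|v\|$, identity (6) gives $\|E\|^2\le b^2+2R\|v\|-\|v\|^2\le b^2+R^2$. Moreover $\|v\|^2=(E+v)^Tv-E^Tv\le(b+R)\|v\|$, which gives the second claim. ∎

Part (i) needs $c>1$ even when $\varrho=1$. The next lemma shows that control of the cone with $c=1$ extends to a wider cone. Its averaging over signs is related to Maurey's empirical method, which is applied to restricted eigenvalues in [11].

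**Lemma 3.** *Let $1\le s\le p$, $\kappa=\kappa(s,1)$, $0<\gamma\le1$ and $g=\min(3\sqrt{\gamma/2},\gamma\sqrt s)$. For any set $J$ with $|J|\le s$ and any $\delta$ with $|\delta_{\bar J}|\le(1+\gamma)|\delta_J|$,*
$$\big((1+\gamma)\kappa-g\big)|\delta_J|\le\sqrt s\,\|X_0\delta\| .$$

*Proof.* We may assume that the left side is positive. After enlarging $J$ and rescaling, we may also assume $|J|=s$ and $|\delta_J|=1$. It suffices to find $\zeta$ supported on $J$ with
$$|\delta_J+\zeta|\ge1+\gamma,\qquad\sqrt s\|X_0\zeta\|\le g .$$
Indeed, $\delta+\zeta$ then lies in the cone with $c=1$, so $\sqrt s\|X_0(\delta+\zeta)\|\ge(1+\gamma)\kappa$.

If $\gamma s\le9/2$, then $g=\gamma\sqrt s$, and we increase the modulus of one coordinate in $J$ by $\gamma$.

Otherwise let $k=\lceil\gamma s\rceil\le\min(s,2\gamma s)$ and $M=1/s+\gamma/k$. Let $I\subset J$ index the $k$ coordinates of smallest modulus, so that $|\delta_I|\le k/s$. The average of $\|X_0\zeta\|^2$ over $\zeta\in\{-M,M\}^I$ equals $kM^2$. Choose $\zeta$ with $\|X_0\zeta\|^2\le kM^2$. Since $|x+M|+|x-M|\ge2M$, one of the two norms $|\delta_J\pm\zeta|$ is at least $1-k/s+kM=1+\gamma$. Finally,
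$$skM^2=\gamma\Big(\frac k{\gamma s}+2+\frac{\gamma s}k\Big)\le\frac{9\gamma}2=g^2.\qquad∎$$

The lower bounds use a version of the classical random covering of the sphere (cf. [12]).

**Lemma 4.** *Fix $\tau\in(0,1/2)$ and let $d=\lceil2\tau^{-2}\log N\rceil$. For all large $N$ there are two families of $N$ unit vectors $u_j\in\mathbb R^d$ with the following properties. Any two of the $2N$ vectors satisfy $|u_i^Tu_j|\le2\tau$, and the convex hull of each family contains the centred ball of radius $\tau(1-2\tau)$.*

*Proof.* Draw the vectors independently and uniformly. For a unit vector $y$ and fixed $x\in(0,1)$, the probability $P(u_j^Ty\ge x)$ is at most $e^{-dx^2/2}$ [2]. It also equals $(1-x^2)^{d/2+o(d)}$, as the density of $u_j^Ty$ is proportional to $(1-x^2)^{(d-3)/2}$. The first property therefore fails with probability $O(N^{-2})$.

For $x=\tau(1-\tau)$ the above probability is $N^{-k+o(1)}$, where
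$$k=-\tau^{-2}\log(1-x^2)\le(1-\tau)^2/(1-\tau^2)<1 .$$
Take a $\tau^2$-net of the sphere with at most $(3/\tau^2)^d=N^{O(1)}$ points. Except with probability $N^{O(1)}\exp(-N^{1-k+o(1)})$, each family has $\max_ju_j^Ty\ge x$ at every point $y$ of the net. The support function of its convex hull is then at least $x-\tau^2$ on the whole sphere. ∎

## 3. Main results

### 3.1. The normalized Dantzig estimator

**Theorem 1.** *Let $c>1$, $1\le s\le p$, $\kappa(s,c)>0$, and put*
$$t=\frac{(1+a)(c+1)}{(1-a)(c-1)},\qquad R=\frac{(1+a)(1+c)r\sqrt s}{\kappa(s,c)}.$$
*On $\mathcal A_a$, for every $\mu$ and every $\beta$ with $\mathcal M(\beta)\le s$,*
$$\|\hat\mu_N-\mu\|^2\le\max\big\{L(t)\,b^2(\beta),\ b^2(\beta)+R^2\big\},\tag{7}$$
$$(1+a)r\,|D(\hat\beta_N-\beta)|\le\max\big\{t\,b^2(\beta)/4,\ R(R+b(\beta))\big\}.\tag{8}$$

*Proof.* If $|\delta_{\bar J}|>c|\delta_J|$, apply Lemma 2(i) with $a_0=a$ and $\varrho=1$. Otherwise $|\delta|\le(1+c)\sqrt s\|\delta_J\|\le(1+c)\sqrt s\|v\|/\kappa(s,c)$, and Lemma 2(ii) applies. ∎

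Taking $a=1/2$ and $c=3$ gives $t=6$ and $L(t)=16/7$. Together with (5) this proves (2).

**Corollary 1.** *Under the assumptions of (1), with probability at least $1-p^{1-A^2/8}$,*
$$\|\hat\mu_N-\mu\|^2\le b_s^2+\max\{9B_0^2/7,\,36\}\,\frac{r^2s}{\kappa_\eta^2}.$$

*Proof.* Insert $b_s\le B_0r\sqrt s/\kappa_\eta$ and $\kappa(s,3)\ge\kappa_\eta$ in (2). ∎

Since $\max\{9B_0^2/7,36\}\le4(B_0+3)^2$, this remainder is smaller than the last term of (1) by a factor of at least $9\lambda_{max}/\kappa^2(s_0,1)\ge9\max(1,p/n)$.

**Remark 1.** It is noted in [10] that no Dantzig counterpart of the basic LASSO inequality, (9) there, is known. Lemma 1 provides one. On $\mathcal A_{1/2}$, add three times its first inequality to $-\frac32r|\delta|\le E^Tv$. By (6),
$$\tfrac32r|\delta|-6r|\delta_J|\le4E^Tv+3\|E\|\|v\|\le2b^2-\tfrac78\|E\|^2 .$$
Thus, for every design and every $\beta$,
$$\tfrac7{16}\|\hat\mu_N-\mu\|^2+\tfrac34r|\delta|\le\|\mu_\beta-\mu\|^2+3r|\delta_J| .$$

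For a correctly specified model the bounds for $\hat\beta_N$ require only $\kappa(s,1)>0$ (see Remark 4 in [10]). This advantage survives misspecification.

**Theorem 2.** *Let $1\le s\le p$, $\kappa=\kappa(s,1)>0$, $0<\eta<1$ and $H(\kappa)=\min(\kappa^{-2},\sqrt s\,\kappa^{-1})$. On $\mathcal A_a$, for every $\mu$,*
$$\|\hat\mu_N-\mu\|^2\le b_s^2+\max\Big\{\frac{5(1+a)H(\kappa)}{2(1-a)\eta^2}\,b_s^2,\ \frac{4(1+a)^2r^2s}{(1-\eta)^2\kappa^2}\Big\}.$$

*Proof.* Let $\beta$ attain $b_s$. Take $\gamma=\max(2\eta^2\kappa^2/9,\ \eta\kappa/\sqrt s)<1$, so that $g\le\eta\kappa$ in Lemma 3. If $|\delta_{\bar J}|\le(1+\gamma)|\delta_J|$, then
$$|\delta|\le\frac{(2+\gamma)\sqrt s\|v\|}{(1+\gamma-\eta)\kappa}\le\frac{2\sqrt s\|v\|}{(1-\eta)\kappa},$$
and we use Lemma 2(ii). Otherwise we use Lemma 2(i) with $c=1+\gamma$ and $a_0=a$. As $H(\kappa)\ge1$,
$$L(t)-1\le\frac t4=\frac{1+a}{1-a}\Big(\frac14+\frac1{2\gamma}\Big)\le\frac{1+a}{1-a}\cdot\frac{5H(\kappa)}{2\eta^2}.\qquad∎$$

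### 3.2. The standard Dantzig estimator

**Theorem 3.** *Let $x_{max}/x_{min}\le\varrho<c$. Then Theorem 1 holds for $\hat\beta_D$, with the same $R$ and with*
$$t=\frac{\varrho(1+a)(c+1)}{(1-a)(c-\varrho)}.$$

*Proof.* Repeat the proof of Theorem 1, using Lemma 2(i) with the given $\varrho$. ∎

**Remark 2.** If $\mu=X\beta$, then $b=0$ and Lemma 1 gives $|\delta_{\bar J}|\le\varrho|\delta_J|$. Lemma 2(ii) then applies with $c=\varrho$ in $R$. For $a=1/2$ this recovers Theorems 6 and 9 of [10] with their constants.

### 3.3. Unfavourable designs

We now construct designs on which Gaussian noise makes Lemma 2(i) nearly an equality. From here on $A>\sqrt2$ and $a=\sqrt2/A$. In this subsection we rescale so that $r=1$; then $\sigma\sqrt{2\log p}=a$.

Fix $s\ge1$, $\varrho\ge1$, $\xi\in[0,1/\varrho)$, and linearly independent unit vectors $f_1,\dots,f_s\in\mathbb R^{s+1}$ with mean $\bar f$. Put
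$$\lambda=\sqrt{1-\xi^2\|\bar f\|^2},\qquad m=1+\xi+\lambda a,\qquad T=\frac a\lambda,\qquad t^*=\frac{\varrho\,m}{(1-a)(1-\varrho\xi)}.\tag{9}$$
Fix also $t\in[a/(1-a),t^*)$, and let $q=t/(t+2)$.

**A configuration in $\mathbb R^3$.** In this subsection $v,E,w$ denote fixed vectors which model those of Lemma 1:
$$v=\big(0,\sqrt{T(1+\xi)},a\big)^T,\quad B=\big(\sqrt{Tm(q^{-2}-1)},0,0\big)^T,\quad E=B-v,\quad w=\frac{(1-\varrho\xi)(qE+v)}{(1-q)m}.$$
Direct calculation gives
$$\|v\|^2=-E^Tv=Tm,\qquad\|E\|^2=Tm/q^2=L(t)\|B\|^2,$$
$$w^Tv=q\,w^TE=(1-\varrho\xi)T,\qquad\|w\|^2=\frac{2(1-\varrho\xi)^2T}{(1-q)m},\qquad w_3=\frac{(1-\varrho\xi)a}m .$$
Let $\varrho_1=(1-a)(1-\varrho\xi)t/m$. The range of $t$ and the inequality $\lambda a<1$ imply
$$0<w_3\le\varrho_1<\varrho,\qquad\lambda w_3<1/2.\tag{10}$$
The vectors $E$, $w$ and $e=(0,0,1)^T$ form a basis. Hence the following table defines $P_0,\dots,P_3\in\mathbb R^3$.

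| $i$ | $P_i^TE$ | $P_i^Tw$ | $P_i^Te$ |
|---|---|---|---|
| 0 | $1$ | $\varrho$ | $0$ |
| 1 | $-1-\lambda a$ | $1$ | $\lambda$ |
| 2 | $1-a$ | $\varrho_1$ | $1$ |
| 3 | $1-a$ | $\varrho_1$ | $0$ |

Taking inner products with this basis verifies that, for $\nu=(1-a)q\lambda/m\in(0,1)$,
$$T(P_1-\xi P_0)=v,\qquad\nu P_2+(1-\nu)P_3=\frac{1-a}{w^TE}\,w.\tag{11}$$

**The design.** Let $\tau>0$ be small, let $N$ be large, and set $p=s+3N$. Split the indices into $G_0=\{1,\dots,s\}$ and three sets $G_1,G_2,G_3$ of size $N$. Index the two families of Lemma 4 by $G_1$ and $G_2$, and the standard basis $(e_j)$ of $\mathbb R^N$ by $G_3$. A prime denotes the first two coordinates of a vector in $\mathbb R^3$.

The columns $x_j^0$ of $X_0$ are the following elements of $\mathbb R^2\oplus\mathbb R^{s+1}\oplus\mathbb R^d\oplus\mathbb R^N$:
$$x_j^0=\begin{cases}(\tau P_0',\ \lambda_0f_j,\ 0,\ 0),&j\in G_0,\\(\tau P_1',\ \lambda_0\xi\bar f,\ \lambda_1u_j,\ 0),&j\in G_1,\\(\tau P_2',\ 0,\ \lambda_2u_j,\ 0),&j\in G_2,\\(\tau P_3',\ 0,\ 0,\ \lambda_3e_j),&j\in G_3.\end{cases}$$
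The numbers $\lambda_i>0$ are chosen to give unit norms. Thus $\lambda_1=\lambda+O(\tau^2)$, and the other three equal $1+O(\tau^2)$. Constants in $O(\cdot)$ may depend on the parameters fixed above, but never on $\tau$ or $N$.

To obtain $X$, multiply the columns in $G_1$ by $\varrho$. The standard estimator is then (4) with $\omega_j=1$ on $G_1$ and $\omega_j=\varrho$ elsewhere. For $\varrho=1$ it is the normalized estimator. Finally, let
$$\theta^*=\frac T{s\tau^2}\mathbb 1_{G_0},\qquad\mu=X_0\theta^*+(B'/\tau,0,0,0),\qquad b_*=\|B\|/\tau .$$
In particular $b_s\le b_*$.

**Lemma 5.** *For each sufficiently small $\tau$, with probability tending to 1 as $N\to\infty$, every solution of (4) satisfies*
$$\|X_0\hat\theta-\mu\|^2\ge\big(L(t)-O(\tau)\big)b_*^2 .$$

*Proof.* Denote the four blocks of the noise by $\varepsilon^{(1)},\dots,\varepsilon^{(4)}$. We work on the event where

* $|X_0^T\varepsilon|_\infty\le a$ and $\max_j|u_j^T\varepsilon^{(3)}|\le a$;
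* $\|\varepsilon^{(1)}\|+\|\varepsilon^{(2)}\|\le\tau$ and $\big|\tau\|\varepsilon^{(3)}\|-a\big|\le\tau$;
* the set $I=\{j\in G_3:\varepsilon^{(4)}_j\ge a-\tau\}$ has at least $\tau^{-3}$ elements.

Its probability tends to 1. For the first condition this follows as in (5). For the second, note that $\sigma\to0$ and $\sigma^2d\to a^2/\tau^2$. For the third, $|I|$ is binomial with mean $N^{1-(1-\tau/a)^2+o(1)}\to\infty$.

Put $z=\varepsilon^{(3)}/\|\varepsilon^{(3)}\|$ and $\chi_j=u_j^T\varepsilon^{(3)}/a\in[-1,1]$. Then $u_j^Tz=\tau(\chi_j+O(\tau))$.

*Step 1: the optimal value.* By Lemma 4 there is a probability vector $(\alpha_j)_{j\in G_1}$ with $\sum\alpha_ju_j=\tau(1-2\tau)z$. Let $\theta^\circ$ equal $(1-\xi)\theta^*$ on $G_0$, $T\alpha/\tau^2$ on $G_1$, and zero elsewhere. Then
$$F(\theta^\circ)-F(\theta^*)=(1-\varrho\xi)T/\tau^2=w^Tv/\tau^2 .$$
By (11),
$$Y-X_0\theta^\circ=\big(E'/\tau,\ 0,\ -\lambda_1T(1-2\tau)z/\tau,\ 0\big)+\varepsilon .$$
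Since $\lambda T=a$, the third block of this residual is $O(1)z$. The numbers $(P_i')^TE'$ equal $1,-1,1,1-a$ for $i=0,1,2,3$. Hence $|X_0^T(Y-X_0\theta^\circ)|_\infty\le1+O(\tau)$.

To obtain exact feasibility, let $\theta^L$ minimize $\|Y-X_0\theta\|^2+2r_1|\theta|$ with $r_1=(1+a)/2$. It satisfies $|X_0^T(Y-X_0\theta^L)|_\infty\le r_1<1$. Comparing its objective with that of $\theta^*$ gives
$$2(r_1-a)|\theta^L|\le b_*^2+2(r_1+a)|\theta^*|=O(\tau^{-2}).$$
A convex combination of $\theta^\circ$ and $\theta^L$, with weight $O(\tau)$ on the latter, is therefore feasible. Thus $\tau^2(F(\hat\theta)-F(\theta^*))\le w^Tv+O(\tau)$.

Put $h=\tau^2(\hat\theta-\theta^*)$ and $S_i=\sum_{j\in G_i}h_j$. We conclude that $|h|=O(1)$ and
$$\varrho S_0+|h_{G_1}|+\varrho|h_{G_2\cup G_3}|\le w^Tv+O(\tau).\tag{12}$$

*Step 2: the constraints.* Define the contraction $\Pi x=(x^{(1)},z^Tx^{(3)})\in\mathbb R^3$. Let $Q_j=\Pi x_j^0/\tau$ and $\hat v=\sum_jh_jQ_j$. Then $Q_j=P_0$ on $G_0$, $Q_j=P_3$ on $G_3$, and
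$$Q_j=P_1-\lambda(1-\chi_j)e+O(\tau)\ \text{ on }G_1,\qquad Q_j=P_2-(1-\chi_j)e+O(\tau)\ \text{ on }G_2 .$$
In particular $\hat v=O(1)$. Moreover,
$$\tau\Pi(\mu-X_0\hat\theta)=B-\hat v,\qquad\tau\Pi\varepsilon=ae+O(\tau).\tag{13}$$

Average the constraints $(x_j^0)^T(Y-X_0\hat\theta)\le1$ over $G_2$, with weights for which the mean of the $u_j$ is $\tau(1-2\tau)z$. By (13) this gives $P_2^T(B-\hat v)\le1-a+O(\tau)$.

For $j\in G_3$ the constraint reads
$$P_3^T(B-\hat v)+\lambda_3\varepsilon_j^{(4)}-\lambda_3^2\tau^{-2}h_j\le1+O(\tau^2).$$
Averaging over $I$ and using $\tau^{-2}|h|/|I|=O(\tau)$ gives $P_3^T(B-\hat v)\le1-a+O(\tau)$.

By (11), these two bounds imply $w^T(B-\hat v)\le w^TE+O(\tau)$, that is,
$$w^T\hat v\ge w^Tv-O(\tau).\tag{14}$$

*Step 3: identification of $\hat v$.* By the table and (10), $w^TQ_j=\varrho$ on $G_0$ and $|w^TQ_j|\le\varrho_1+O(\tau)$ on $G_2\cup G_3$. On $G_1$ we have $|w^TQ_j|\le1-\lambda w_3(1-\chi_j)+O(\tau)$. Hence (12) yields
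$$w^T\hat v+\lambda w_3\sum_{j\in G_1}(1-\chi_j)|h_j|+(\varrho-\varrho_1)|h_{G_2\cup G_3}|\le w^Tv+O(\tau).$$
In view of (14), the two nonnegative terms added to $w^T\hat v$ are $O(\tau)$. Therefore
$$w^T\hat v=w^Tv+O(\tau),\qquad\hat v=S_0P_0+S_1P_1+O(\tau).$$
The constraints for $j\in G_0$ give
$$f_j^T\sum_{k\in G_0}(h_k+\xi S_1/s)f_k=O(\tau^2).$$
The $f_k$ are linearly independent, so $S_0=-\xi S_1+O(\tau^2)$. By (11), $\hat v=(S_1/T)v+O(\tau)$. Since $w^Tv>0$, it follows that $\hat v=v+O(\tau)$.

Now (13) gives $\tau\|\mu-X_0\hat\theta\|\ge\|E\|-O(\tau)$. As $\|E\|^2=L(t)\|B\|^2$, the proof is complete. ∎

It remains to bound the restricted eigenvalues of these designs.

**Lemma 6.** *The following hold for all sufficiently small $\tau$, uniformly in $N$.*

*(i) If $c\xi<1$, then $\kappa(s,c)\ge\kappa_1$ for some $\kappa_1>0$ which does not depend on $\tau$.*

*(ii) Let $s\ge2$ and $\xi=1/(1+\Delta)$ with $0<\Delta\le1$. If $f_i^Tf_j=1/2$ for $i\ne j$, then $\kappa^2(s,1)\ge\min(\Delta,\Delta^2s)/25$.*

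*(iii) If $\xi=0$ and the $f_j$ are orthonormal, then all correlations between distinct columns are $O(\tau)$, and $\kappa^2(s,c)\ge1-O(\tau)$ for each fixed $c$.*

*Proof.* Let $|J|\le s$ and $|\delta_{\bar J}|\le c|\delta_J|$. Put
$$y=\xi\sum_{j\in G_1}\delta_j,\qquad\zeta=\delta+(y/s)\mathbb 1_{G_0},\qquad Z=\sum_{j\in G_0}\zeta_j .$$
Changing the sign of $\delta$ if necessary, assume $y\ge0$. The entries of $X_0^TX_0$ differ by $O(\tau)$ from those of the matrix of the quadratic form
$$W(\delta)=\Big\|\sum_{j\in G_0}\zeta_jf_j\Big\|^2+\lambda^2\|\zeta_{G_1}\|^2+\|\zeta_{G_2\cup G_3}\|^2 .$$
Since $|\delta|^2\le(1+c)^2s\|\delta_J\|^2$, we have $\|X_0\delta\|^2\ge W(\delta)-O(\tau)\|\delta_J\|^2$. This proves (iii). Also, $W(\delta)$ is at least a fixed positive multiple of $\|\zeta\|^2$, which proves (i) for $\xi=0$.

Let now $\xi>0$ and $\Delta=1/\xi-c$. If $y>0$, then
$$|\delta_J|\le\sqrt s\|\delta\|\le\frac y2+\frac{s\|\delta\|^2}{2y}=y-Z+\frac{s\|\zeta\|^2}{2y},\qquad|\delta|\ge y-Z+\frac y\xi .$$
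Together with $|\delta|\le(1+c)|\delta_J|$ these give $\Delta y\le c|Z|+(1+c)s\|\zeta\|^2/(2y)$. Thus either $y\le2c|Z|/\Delta$ or $y^2\le(1+c)s\|\zeta\|^2/\Delta$. In all cases, including $y=0$,
$$\|\delta_J\|^2\le2\|\zeta\|^2+\frac{2y^2}s\le\Big(2+\frac{2(1+c)}\Delta\Big)\|\zeta\|^2+\frac{8c^2Z^2}{\Delta^2s}.\tag{15}$$
As $Z^2\le s\|\zeta\|^2$, part (i) follows.

In (ii) we have $\|\bar f\|^2\le3/4$, so $\lambda^2\ge1/4$ and $W(\delta)\ge Z^2/2+\|\zeta\|^2/4$. For $c=1$, inequality (15) then gives $\|\delta_J\|^2\le24W(\delta)/\min(\Delta,\Delta^2s)$. ∎

### 3.4. Exact leading constants

Fix $A>\sqrt2$, $s$, $c>0$ and $\kappa_0\in(0,1)$. For either estimator, let $\ell(\kappa_0)$ be the infimum of those $\ell\ge0$ for which some $K<\infty$ satisfies
$$\lim_{p\to\infty}\ \inf_{n,X,\mu}P\big(\|\hat\mu-\mu\|^2\le\ell\,b_s^2+Kr^2\big)=1 .$$
The inner infimum runs over all $n$, all $\mu$ and all $n\times p$ designs with $\kappa(s,c)\ge\kappa_0$. For the standard estimator we also require $x_{max}/x_{min}\le\varrho$, with $\varrho$ fixed. For the normalized estimator we set $\varrho=1$. The constant $K$ may depend on all the fixed parameters in any way.

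**Theorem 4.** *Let $s\ge2$, $a=\sqrt2/A$ and $t_0=(1+a)/(1-a)$.*

*(i) For both estimators,*
$$\sup_{\kappa_0}\ell(\kappa_0)=\begin{cases}L\Big(\dfrac{\varrho\,(1+(1+a)c)}{(1-a)(c-\varrho)}\Big),&c>\varrho,\\[2mm]\infty,&c\le\varrho.\end{cases}$$

*(ii) For the normalized estimator with $c=1$ and $\kappa_0\le1/5$,*
$$\frac{H(\kappa_0)}{50(1-a)}\le\ell(\kappa_0)\le\frac{6H(\kappa_0)}{1-a}.$$

*(iii) For both estimators, every $c$ and every $\kappa_0<1$,*
$$\ell(\kappa_0)\ge L(\varrho t_0)\ge L(t_0)=\frac{(3-a)^2}{8(1-a)}>\frac98 .$$

*Proof.* We begin with the upper bounds. Let $\beta$ be a nonrandom vector attaining $b_s$, and let $a_0>0$. By (5), the events $\mathcal A_a$ and $\{|(X_0^T\varepsilon)_J|_\infty\le a_0r\}$ both occur with probability at least
$$1-(\pi\log p)^{-1/2}-sp^{-a_0^2A^2/2}.$$
For $c>\varrho$, apply the proof of Theorem 1 with this $a_0$ and the given $\varrho$ in Lemma 2(i). Letting $a_0\downarrow0$ gives the upper bound in (i). The upper bound in (ii) follows from Theorem 2 as $\eta\uparrow1$.

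For the lower bounds, suppose that the designs of Section 3.3 satisfy $\kappa(s,c)\ge\kappa_0$ for all small $\tau$. Let $\ell<L(t^*)$ and $K<\infty$. Choose $t$ with $L(t)>\ell$. Since $b_*/r\to\infty$ as $\tau\to0$, for a small fixed $\tau$ the bound of Lemma 5 exceeds $\ell b_*^2+Kr^2\ge\ell b_s^2+Kr^2$. The oracle inequality then fails with probability tending to 1. Hence
$$\ell(\kappa_0)\ge L(t^*).$$
It remains to choose the parameters in (9).

(i) Let $\xi\uparrow1/\max(c,\varrho)$. Take equicorrelated vectors $f_j$ whose correlation decreases to $-1/(s-1)$, so that $\bar f\to0$ and $\lambda\to1$. Lemma 6(i) applies to each such choice. If $c>\varrho$, then $t^*$ tends to the argument of $L$ in the statement. If $c\le\varrho$, then $t^*\to\infty$.

(ii) Apply Lemma 6(ii) with $\Delta=\max(25\kappa_0^2,\,5\kappa_0/\sqrt s)\le1$. Then $\kappa(s,1)\ge\kappa_0$, and
$$L(t^*)>\frac{t^*}4>\frac{1+\xi}{4(1-a)(1-\xi)}>\frac1{2(1-a)\Delta}\ge\frac{H(\kappa_0)}{50(1-a)}.$$

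(iii) Apply Lemma 6(iii). In this case $t^*=\varrho t_0$. ∎

For example, for the normalized estimator with $A=2\sqrt2$ the constant in (i) equals $225/104$ at $c=3$. It decreases to $25/16$ as $c\to\infty$. By (iii), the best constant diverges as $A$ decreases to the universal value $\sqrt2$.

We can also compare the errors of the estimators on the same data.

**Corollary 2.** *Let $A>\sqrt2$, $\varrho>1$ and $\eta>0$. For each of the following inequalities there is a sequence of models, with all correlations between distinct columns at most $\eta$ in modulus, along which it holds with probability tending to 1:*
$$\|\hat\mu_D-\mu\|^2\ge\Big(\frac{L(\varrho t_0)}{L(t_0)}-\eta\Big)\|\hat\mu_N-\mu\|^2,\qquad\text{with }x_{max}/x_{min}=\varrho;$$
$$\|\hat\mu_N-\mu\|^2\ge\big(L(t_0)-\eta\big)\|\hat\mu_L-\mu\|^2 .$$
*Moreover, $L(\varrho t_0)/L(t_0)>\max(1,2\varrho/9)$.*

*Proof.* Use the designs of Lemma 6(iii) with $t$ close to $t^*=\varrho t_0$. Lemma 5 bounds the error of $\hat\mu_D$ from below. Theorem 1 bounds $\|\hat\mu_N-\mu\|^2$ by $L\big(t_0\frac{c+1}{c-1}\big)b_*^2+O(r^2)$. Taking $c$ large and then $\tau$ small gives the first inequality.

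For the second, use the same construction with $\varrho=1$, together with the argument of [8] for the LASSO. Define $E,v,\delta$ as in Section 2, with $D\hat\beta_L$ in place of $\hat\theta$ and $D\beta=\theta^*$. On $\mathcal A_a$ the optimality conditions of the LASSO give
$$E^Tv\ge r\big((1-a)|\delta_{\bar J}|-(1+a)|\delta_J|\big)\ge-\frac{(1+a)r\sqrt s\,\|v\|}{\kappa(s,t_0)}.$$
By (6), $\|\hat\mu_L-\mu\|^2\le b_*^2+O(r^2)$, and Lemma 5 applies again.

The last assertion follows from monotonicity of $L$ and the bounds $t/4<L(t)\le9t/8$ for $t\ge1$. ∎

**Remark 3.** The lower bounds describe the worst case for fixed $s$ and $p\to\infty$. They do not order the estimators on every design. We do not claim that the numerical constants in the remainder terms are optimal, and tuning constants $A\le\sqrt2$ are not treated.
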